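# Nearest Neighbor at the Price of Near Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much harder the approximate *nearest* neighbor problem is than its fixed-radius version, the approximate *near* neighbor problem, in an arbitrary metric space. In space and query time the gap is a constant factor. A near neighbor data structure with space $S(n)$ and polynomially growing query time $Q(n)$ yields a nearest neighbor data structure with space $O(S(n))$ and query time $O(Q(n))$, for any spread of the input and with an arbitrarily small fixed loss in the approximation. In preprocessing time the gap is polynomial. If near neighbor structures cost $n$ to build and $n^\rho$ to query, the best black-box trade-off for nearest neighbor is $t_{\rm pre}^{1-\rho}\,t_{\rm q}^{\rho}=\Theta(n)$. Our reduction supports updates and also applies to minimum spanning trees.

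**ACM Classification:** F.2.2

**AMS Classification:** 68W25, 68P05

**Key words and phrases:** approximate nearest neighbor, metric spaces, black-box reductions, lower bounds

## 1 Introduction

Let $P$ be a set of $n$ points in a metric space $(X,D)$. A *$c$-approximate nearest neighbor* of a query $q\in X$ is a point of $P$ whose distance from $q$ is at most $c$ times the smallest possible. Most data structures for high-dimensional spaces solve an easier problem, the *near* neighbor problem. There a radius $r$ is fixed in advance, and a point within distance $cr$ must be reported only if some point lies within distance $r$.

The standard bridge between the two is the reduction of Har-Peled, Indyk and Motwani [11], which works in every metric space. It loses a factor $1+\gamma$ in the approximation, stores the average point $O(\gamma^{-1}\log^2 n)$ times, and makes $O(\log n)$ near neighbor queries per search. It also makes $O(n\log n)$ near neighbor queries *during preprocessing*. This last cost is harmless when queries and insertions take about the same time, as they do in the hashing scheme of [11]. For a structure that is built in near-linear time and queried in time $n^\rho$, however, it is a polynomial loss.

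Which of these costs belong to the problem, and which to the reduction? We show that the logarithmic losses can be removed and that the polynomial loss cannot.

**Our results.** Let $S$, $Q$ and $U$ be the space, query time and update time of the given near neighbor structure. For this summary, fix $c$ and $\gamma$, and assume that $Q$ and $Q+U$ grow polynomially.

1. In every metric space there is a $c(1+\gamma)$-approximate nearest neighbor structure with space $O(S(n))$, expected query time $O(Q(n))$, and expected amortized update time $O(Q(n)+U(n))$ (Corollary 2.9). For a static point set, the space and query bounds hold even if the given structure fails with constant probability (Theorem 2.10).

2. The term $Q(n)$ in the update time is necessary. Suppose that a near neighbor structure on $m$ points costs $m$ to build and $m^\rho$ to query. Then every black-box reduction with preprocessing cost $t_{\rm pre}$ and query cost $t_{\rm q}=o(n)$ satisfies
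$$t_{\rm pre}^{\,1-\rho}\;t_{\rm q}^{\,\rho}=\Omega(n),$$
whatever its approximation factor (Theorem 3.2). This is tight along the whole curve. In particular, near-linear preprocessing forces near-linear query time.

3. For general $c$ and $\gamma$, our static reduction stores the average point $O(\gamma^{-1}\log(2c/\gamma))$ times. For fixed $c$ and $\gamma$, a search makes $O(\log n)$ near neighbor queries and distance evaluations. The first bound is optimal among reductions with $n^{o(1)}$ operations per search, and the second is optimal among all reductions (Theorems 3.3 and 3.4).

We also compute a $c(1+\gamma)$-approximate minimum spanning tree in expected time $O(n(Q(n)+U(n)))$, which saves a factor of $\log n$ over [11].

The lower bounds concern black-box reductions. They do not restrict algorithms that can read coordinates.

**Our techniques.** The reduction of [11] finds the right radius by binary search. We find it by local improvement. Given *any* data point $s$, one near neighbor query either produces a point at a smaller distance scale from $q$, or certifies that $s$ is a constant-factor approximation. Near neighbor instances of total size $6n$ suffice for this, because the points that they omit can be recovered from $s$. We run the improvement on random samples of sizes $1,2,4,\dots,n$. Each sample needs $O(1)$ steps in expectation, so the costs form a geometric series.

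For the main lower bound, we hide clusters of widely different diameters in the input. A stored copy of a point helps only if its radius matches the diameter of the point's cluster, and identifying that cluster is as expensive as a query.

### 1.1 Related work

**Prior work.** The first reduction with no dependence on the spread (the ratio of the largest to the smallest distance in $P$) is due to Indyk and Motwani [14]. It was improved by Har-Peled [10] and given its general form in [11]. Sabharwal, Sharma and Sen [20] saved one logarithmic factor in the size. They also obtained linear size, but by changing the problem to which they reduce. Ma and Li [17] obtained size $O((d/\varepsilon)^d n)$ in $\mathbb R^d$. The losses in [11] are not just a matter of analysis: its top level alone stores $\Theta(\gamma^{-1}\log n)$ structures on all of $P$ and performs a binary search among them. We know of no earlier reduction of linear size for general metrics, and of no earlier lower bound on the preprocessing time of a reduction.

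Algorithms that can only evaluate distances were studied by Indyk [13] and by Krauthgamer and Lee [16].

**Tools.** Our tree is a hierarchy of nets, as in [3, 12, 15]. Its property (T3) is a form of the close-containment property used in [9], and the charging in Lemma 2.2 is familiar from spanner constructions such as [7]. Walking through a sequence of random samples is the idea behind skip lists [19] and their geometric relatives [4, 5, 6]. The proximity structures in this list rely on bounded dimension or a similar assumption. We show that near neighbor instances of linear total size can replace that assumption.

**Recent developments.** Giliberti, Har-Peled, Sauer and Vakilian [8] removed the spread from graph-based search, with bounds exponential in the doubling dimension. Andoni, Paez, Singal and Zhang [1] proved upper and lower bounds for building spanners from an approximate nearest neighbor oracle in general metrics.

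### 1.2 Notation

The points of $P$ are distinct. For $A\subseteq P$, let $D_A(q)=\min_{p\in A}D(q,p)$. We write *$c$-NN* for the problem of reporting a point $p\in P$ with $D(q,p)\le cD_P(q)$.

**Definition 1.1.** An *instance* with approximation $c\ge1$ is a pair $(A,r)$ with $A\subseteq P$ and $r>0$. Its *size* is $|A|$. A *call* to it with argument $q$ returns either a point of $A$ within distance $cr$ of $q$, or null. The answer null is allowed only if $D_A(q)>r$.

A near neighbor structure implements an instance. It is *Monte Carlo* if, for each fixed instance and argument, it may wrongly return null with probability at most $1/3$. Unless stated otherwise, it makes no errors.

For instances of size at most $m$ and any radius, $S(m)$ bounds the space, $Q(m)$ the time of a call, and $U(m)$ the time of an insertion or deletion. We make the following routine assumptions.

- The functions $S(m)/m\ge1$, $Q(m)$ and $U(m)$ are nondecreasing, and grow by at most a constant factor when $m$ doubles.
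- Both $Q(m)$ and $U(m)$ are at least $\log 2m$, and at least the time of a distance evaluation.
- The integer part of the logarithm of a distance can be computed in constant time.

A function $F$ *grows polynomially* if $F(m)/m^\rho$ is nondecreasing for some $\rho>0$. For $\gamma\in(0,1]$ we set
$$W=\gamma^{-1}\log(2c/\gamma),\qquad \widehat Q(n)=\sum_{j=0}^{\lceil\log n\rceil}Q(\min\{2^j,n\}).$$
If $Q$ grows polynomially, then $\widehat Q(n)=O(Q(n))$. Expected times refer to sequences of operations fixed in advance. Logarithms are to base 2 unless indicated.

## 2 A reduction with constant overhead

### 2.1 Outline

Suppose that we know a data point $s$ at distance about $r$ from $q$. To improve on it, we would like to query a net of $P$ whose spacing is somewhat smaller than $r$. The nets at all scales together are too large to store. However, a net point that has no earlier point anywhere near it need not be stored: we arrange for it to be an ancestor, in a tree, of every data point close to it. It can then be found from $s$. Only $O(n)$ pairs of a point and a scale remain.

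The tree is built one point at a time, using the search procedure itself. A deleted point stays in the tree, and the points not yet deleted are called *live*. Insertions are added in Section 2.4.

### 2.2 Subroutines

**The tree.** Let $b=8c^2$ and $r_i=b^i$ for $i\in\mathbb Z$. The *scale* of a distance $t>0$ is the integer $k$ with $r_{k-1}<t\le r_k$.

Order the points as $x_1,\dots,x_n$. Each point $x$ has a *birth level* $\beta(x)$ and a *rank* $\ell(x)\ge\beta(x)$. Both are $\infty$ for the root $x_1$, and both are integers for the other points. Each $x\ne x_1$ has a *parent*, which precedes it and has larger rank. For a prefix $P'$ of the order, let $N_i(P')=\{x\in P':\ell(x)\ge i\}$. We require the following, where $x\neq x_1$.

- **(T1)** Distinct points of $N_i(P)$ are at distance greater than $r_i$.
- **(T2)** The parent of $x$ is within distance $c\,r_{\ell(x)+1}$ of $x$.
- **(T3)** If $z$ precedes $x$, $\ell(z)>\ell(x)$ and $D(x,z)\le r_{\ell(x)+1}/(2c)$, then $z$ is the parent of $x$.
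- **(T4)** The distance from $x$ to the set of points preceding it lies in $(r_{\beta(x)},r_{\beta(x)+2}]$.

Let $a_i(x)$ be the first point of rank at least $i$ on the path from $x$ to the root; it may be $x$ itself. Ranks increase along this path, so (T2) gives
$$D(x,a_i(x))\le\sum_{k\le i}c\,r_k\le 2c\,r_i. \tag{2.1}$$

**Lemma 2.1.** *If $x,s\in P$, $\beta(x)\ge k+1$ and $D(s,x)\le 2r_k$, then $a_{k+1}(s)=x$.*

*Proof.* Let $y=a_k(s)$. By (2.1), $D(y,x)\le4c\,r_k=r_{k+1}/(2c)$. If $\ell(y)\ge k+1$, then $y=a_{k+1}(s)$, and $y=x$ by (T1). Otherwise $\ell(y)=k<\ell(x)$. By (T4), $y$ does not precede $x$. Hence $x$ precedes $y$, and (T3) makes $x$ the parent of $y$. □

For an integer $g\ge2$, define
$$M_i^g(P')=\{x\in P':\ \beta(x)-g\le i\le\ell(x)\}.$$
This is the part of $N_i(P')$ that we store.

**Lemma 2.2.** *For every prefix $P'$, we have $\sum_i|M_i^g(P')|\le(g+4)|P'|$.*

*Proof.* The pairs $(x,i)$ with $i\le\beta(x)+1$ contribute at most $(g+2)|P'|$.

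Now fix $i$, and consider $x\in P'$ with $\beta(x)+2\le i\le\ell(x)$. By (T4), some point $s$ preceding $x$ is within distance $r_i$ of it. The point $w(x)=a_i(s)$ precedes $x$, and
$$D(x,w(x))\le(1+2c)r_i\le r_{i+1}/2.$$
If $\ell(x)>i$, then (T1) shows that $w(x)$ has rank exactly $i$. It also shows that two such points $x$ cannot have the same $w(x)$. The number of points $x$ under consideration is therefore at most twice the number of points of $P'$ of rank $i$. Summing over $i$ gives at most $2|P'|$. □

**Probes.** Fix a prefix $P'$. A point $x\in N_i(P')$ is *active at level $i$* if $x=a_i(p)$ for some live $p\in P'$. Suppose that we keep an instance of radius $r\le r_{i+g}$ on the active points of $M_i^g(P')$.

A *probe* at level $i$ with radius $r$ takes a query $q$ and a *hint* $s\in P'$ with $D(q,s)\le r_{i+g}$. It calls the instance and returns the answer if that is not null. Otherwise it returns $a_{i+g+1}(s)$, provided that this point is active at level $i$ and within distance $r$ of $q$. Failing that, it returns null.

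**Lemma 2.3.** *A probe returns either null or an active point of $N_i(P')$ within distance $cr$ of $q$. It returns null only if no active point of $N_i(P')$ is within distance $r$ of $q$.*

*Proof.* The first statement is immediate. Let $x$ be active with $D(q,x)\le r$. If $x\in M_i^g(P')$, the call does not return null. Otherwise $\beta(x)\ge i+g+1$ and $D(s,x)\le2r_{i+g}$, so $x=a_{i+g+1}(s)$ by Lemma 2.1. □

**Bookkeeping.** Only nonempty instances are kept, in a search tree indexed by level.

**Lemma 2.4.** *Let $m=|P'|$. Using $O(m)$ space, we can do each of the following in time $O(\log2m)$: compute $a_i(x)$; test whether $x\in N_i(P')$ is active at level $i$; and, if it is, find a live $p\in P'$ with $a_i(p)=x$. Over any sequence of deletions, the pairs $(x,i)$ with $x\in M_i^g(P')$ that become inactive can be found in total time $O(gm\log 2m)$.*

*Proof.* Computing $a_i(x)$ is a search on a path with increasing ranks. The jump pointers of Myers [18] support this search in logarithmic time and linear space, and allow leaves to be added.

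While the tree is being built, every point is live and we take $p=x$. Afterwards, list $P'$ in preorder, visiting children in order of increasing rank. The points $p$ with $a_i(p)=x$ form an interval of this list that starts at $x$. We keep the positions of the live points in a search tree, and test the first live point at or after $x$.

A point that is active at one level is active at all higher levels up to its rank. When $p$ is deleted, we walk from $p$ towards the root. At each point $x$, we discard its lowest remaining stored level for as long as $x$ is inactive there. We stop at the root, or at the first $x$ that is still active at level $\ell(x)$. In the latter case a live descendant of $x$ has the same ancestors as $p$ above level $\ell(x)$, so nothing else changes. Each pair is discarded once. Each point is passed at most once, namely when the last live point of its subtree is deleted. □

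### 2.3 The reduction

Choose the order uniformly at random. Let $h=\lceil\log n\rceil$, and for $0\le j\le h$ let $P_j$ consist of the first $\min\{2^j,n\}$ points.

**Finding the scale.** For all $j$ and $i$, we keep an instance of radius $3c\,r_i$ on the active points of $M_i^2(P_j)$. By Lemma 2.2, the instances belonging to $P_j$ have total size at most $6|P_j|$. The search is given as Algorithm 1.

```
procedure LOCATE(q)
    Let j0 be the least j such that P_j contains a live point.
    Let s be any live point of P_j0.
    for j = j0, ..., h do
        repeat
            if D(q,s) = 0 then return s
            i = (the scale of D(q,s)) − 2
            y = probe of P_j at level i, with radius 3c·r_i and hint s
            if y is not null then
                s = a live point of P_j with a_i(s) = y
        until y is null
    return s
```
*Algorithm 1: Finding the scale of the nearest neighbor distance.*

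**Lemma 2.5.** *LOCATE returns a live point $s$. Either $D(q,s)=0$, or every live point is at distance greater than $r_{k-2}$ from $q$, where $k$ is the scale of $D(q,s)$. If $q$ and the set of live points are independent of the order, then the expected number of probes of each $P_j$ is at most 3.*

*Proof.* Consider a probe at level $i$, so that $D(q,s)$ has scale $i+2$. If a live $p\in P_j$ has $D(q,p)\le r_i$, then $a_i(p)$ is active and within distance $3c\,r_i$ of $q$. A null answer therefore certifies that all live points of $P_j$ are farther than $r_i$ from $q$. For $j=h$ this proves the claim about $s$. After any other answer, the new $s$ satisfies
$$D(q,s)\le3c^2r_i+2c\,r_i<r_{i+1},$$
so the scale decreases.

Let $Y_j$ be the number of live points of $P_j$ that are closer to $q$ than every live point of $P_{j-1}$, where $P_{-1}=\emptyset$. By the certificate for $P_{j-1}$, every point reached in round $j$ from the second successful probe onwards is counted by $Y_j$. (For $j=j_0$ all live points are counted.) These points are distinct, so round $j$ makes at most $Y_j+2$ probes.

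Clearly $Y_0\le1$. For $j\ge1$, condition on the set $P_j$ and sort its live points by distance from $q$, breaking ties in a fixed way. The event $Y_j\ge y$ requires the first $y$ of them to lie outside $P_{j-1}$. Now $P_{j-1}$ is a uniformly random subset of $P_j$ of a fixed size, which is at least $|P_j|/2$. The event thus has probability at most $2^{-y}$, and $\mathbb E\,Y_j\le1$. □

**Refining the answer.** Let $g=2+\lceil\log_b(8c/\gamma)\rceil$ and $J=\lceil 2\ln b/\ln(1+\gamma/4)\rceil$. For each $k\in\mathbb Z$, define the radii
$$R_{k,u}=r_{k-2}\,b^{2u/J},\qquad u=0,\dots,J.$$
They run from $r_{k-2}$ to $r_k$, with consecutive ratios at most $1+\gamma/4$. For each of them, we keep an instance on the active points of $M^g_{k-g}(P)$. The total size is at most $(J+1)(g+4)n=O(Wn)$. By (2.1), every point $p$ is within distance
$$e_k:=2c\,r_{k-g}\le\gamma\,r_{k-2}/4 \tag{2.2}$$
of $a_{k-g}(p)$.

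**Lemma 2.6.** *Given the output of LOCATE, a $c(1+\gamma)$-approximate nearest live point can be found with $\lceil\log J\rceil$ probes.*

*Proof.* Let $s$ be the output, and assume that $D(q,s)>0$. Let $k$ be its scale, and let $\delta>r_{k-2}$ be the distance from $q$ to the nearest live point. We maintain indices $u<v$ such that $\delta>R_{k,u}-e_k$ and such that we know a live point within distance $cR_{k,v}+e_k$ of $q$. Initially $u=0$ and $v=J$.

Probe at level $k-g$, with hint $s$ and the radius whose index is halfway between $u$ and $v$. By Lemma 2.3 and (2.2), a null answer lets us move $u$ to this index, and any other answer lets us move $v$ to it. When $v=u+1$, we know a live point within distance
$$c(1+\gamma/4)(\delta+e_k)+e_k\le c\big((1+\gamma/4)^2+\gamma/4\big)\delta\le c(1+\gamma)\delta.\qquad\square$$

**Data structure construction.** We process the points in order. Let $P'$ be the prefix processed so far. During the construction we keep two further instances on each $M_i^2(P')$, with radii $r_i/(2c)$ and $r_i$. Algorithm 2 adds the next point $x$.

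```
procedure ATTACH(x)
    s = LOCATE(x), run on P'
    β(x) = (the scale of D(x,s)) − 2
    for i = β(x)+1, β(x)+2, ... do
        y = probe of P' at level i, with radius r_i/(2c) and hint s
        if y is null then
            y = probe of P' at level i, with radius r_i and hint s
        if y is not null then
            Set ℓ(x) = i − 1 and make y the parent of x.
            Insert x into all instances that should contain it.
            return
```
*Algorithm 2: Adding a point to the tree. All probes have query $x$.*

**Lemma 2.7.** *The resulting tree satisfies (T1)–(T4). The construction takes expected time $O(n\widehat Q(n)+WnU(n))$.*

*Proof.* Assume that the properties hold for $P'$. The hint is valid for every probe, since $D(x,s)\le r_{\beta(x)+2}$. The loop ends because the root belongs to every $N_i(P')$.

Property (T4) for $x$ is Lemma 2.5, and (T2) follows from Lemma 2.3. Property (T1) follows from (T4) at levels $i\le\beta(x)$, and from the null answers at levels $\beta(x)<i\le\ell(x)$. For (T3), let $i=\ell(x)+1$, and suppose that $z\in N_i(P')$ is within distance $r_i/(2c)$ of $x$. Then the first probe at level $i$ returns some $y\in N_i(P')$ with $D(x,y)\le r_i/2$. Thus $D(y,z)\le r_i$, and $y=z$ by (T1).

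Conditioned on $x$ and on the set $P'$, the order of $P'$ is uniform. Hence LOCATE takes expected time $O(\widehat Q(n))$. The loop makes at most $2(\ell(x)-\beta(x)+1)$ probes, and these numbers sum to $O(n)$ by Lemma 2.2. Finally, there are $O(Wn)$ insertions into instances. □

### 2.4 The result

Since $S(m)/m$ is nondecreasing, instances of total size $O(Wn)$ occupy $O(W\,S(n))$ space. The lemmas above now give the following.

**Theorem 2.8.** *Let $P$ be a set of $n$ points in a metric space, let $c\ge1$, and let $\gamma\in(0,1]$. There is a data structure for $c(1+\gamma)$-NN that always answers correctly and has the following properties.*

- *Its instances have total size $O(Wn)$, and it uses $O(W\,S(n))$ space.*
- *In expectation, a query makes $O(\log n+\log 2W)$ calls and distance evaluations, and takes time $O(\widehat Q(n)+Q(n)\log 2W)$.*
- *The construction and any sequence of deletions together take expected time $O(n\widehat Q(n)+WnU(n))$.*

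**Corollary 2.9.** *Fix $c$ and $\gamma$, and suppose that $Q$ and $Q+U$ grow polynomially. Then $c(1+\gamma)$-NN can be solved under insertions and deletions with space $O(S(n))$, expected query time $O(Q(n))$, and expected amortized update time $O(Q(n)+U(n))$.*

*Proof.* We use the logarithmic method [2]. For each $j\le\log n+O(1)$, keep at most one structure from Theorem 2.8, built on at most $2^j$ points. Structure $j$ is rebuilt from the live points of the smaller ones at most once every $2^j$ insertions. Everything is rebuilt once the number of updates reaches half the size of the set at the last such rebuild. A query asks all the structures and returns the closest answer.

Up to constant factors, the three costs are $\sum_jS(2^j)$, $\sum_jQ(2^j)$ and $\sum_j(Q(2^j)+U(2^j))$. Each sum is within a constant factor of its last term. □

A Monte Carlo structure with failure probability $O(1/\log n)$ is needed in [11], which costs a further factor of $\log\log n$. We avoid this by repeating only the small instances many times.

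**Theorem 2.10.** *Fix $c$ and $\gamma$. Suppose that we are given a static Monte Carlo near neighbor structure, and that $Q$ grows polynomially. Then $c(1+\gamma)$-NN can be solved with space $O(S(n))$, worst-case query time $O(Q(n))$, and failure probability at most $1/3$.*

*Proof.* Build the tree using brute force for the calls, and then build the instances with independent coins. Use $O(h-j+1)$ copies of each instance that LOCATE keeps for $P_j$, so that it errs with probability at most $f_j=2^{j-h}/100$. Lemma 2.6 makes $O(1)$ calls, so $O(1)$ copies bring their total error probability below $1/10$. The total size is $O(n+\sum_j(h-j+1)|P_j|)=O(n)$.

Consider a query up to its first erroneous call. No instance is called twice, so each call for $P_j$ errs with conditional probability at most $f_j$. The expected number of these calls is at most 3. Hence LOCATE meets an error with probability at most $\sum_j3f_j\le0.06$.

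The expected time until the query ends or meets an error is $O(\sum_j(h-j+1)Q(|P_j|))=O(Q(n))$. We abort after ten times this bound, which adds at most $1/10$ to the failure probability. □

For example, [11, Theorem 3.12] gives, for fixed $c>1$ and $\delta>0$, a Monte Carlo near neighbor structure for $\ell_1^d$ with approximation $c(1+\delta)$, space $O(dn+n^{1+1/c})$ and query time $O(dn^{1/c}\log n)$. By Theorem 2.10, these very bounds hold for the nearest neighbor problem. This improves [11, Corollary 3.13] by a factor of $\log n\log\log n$ in the query time, and by $\log^2n\log\log n$ in the second term of the space bound.

## 3 Lower bounds

A *black-box reduction* is a randomized algorithm with a preprocessing phase and a query phase. In either phase it may perform the following *operations*:

- evaluate the distance between two available points;
- insert a point of $P$ into an instance, or delete one from it (instances start empty and may have any radius);
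- call an instance with an available point as the argument.

The available points are those of $P$ and, in the query phase, $q$. Reporting the answer counts as one more operation. All other computation and memory are free. The reduction must succeed with probability at least $1/2$, for every metric, query and legal behavior of the instances. Its costs are expectations over its coins, for the worst input.

We specify a query by its distances to $P$. The words "first point" refer to a fixed order of $P$.

### 3.1 Preprocessing time

Fix $\rho\in(0,1)$. A call to an instance $(A,r)$ costs $|A|^\rho$, and every other operation costs 1. Thus the near neighbor problem has preprocessing cost $n$ and query cost $n^\rho$. We let the instances be exact ($c=1$), and ask only for a $C$-approximate nearest neighbor, where $C\ge1$ is arbitrary.

**The input.** Let $m\ge2$ be an integer, let $L=\lceil m^\rho\rceil$, and let $B=2C$. Give each $p\in P$ an independent, uniformly random *color* $\chi(p)\in\{1,\dots,m\}$. Two points of color $i$ are at distance $\delta_i=B^{-1-(i\bmod L)}$, and points of different colors are at distance 1. The *window* of color $i$ is the interval $[\delta_i/B,\delta_i)$. Any radius lies in the windows of at most $\lceil m/L\rceil\le2m/L$ colors.

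There are two kinds of queries.

- The *dummy* query of color $i$ is a new point of color $i$.
- The *real* query for $p^*\in P$ has the same distances as the dummy of color $\chi(p^*)$, except that its distance from $p^*$ is $\delta_{\chi(p^*)}/B$.

Both give ultrametrics, and $p^*$ is the only correct answer to its real query. A call to $(A,r)$ with argument $y$ returns $y$ if $y\in A$. Otherwise it returns the first point of $A$ within distance $r$ of $y$, if there is one.

**Tracking what the algorithm knows.** Fix the coins, and consider the preprocessing followed by one dummy query. For the analysis we keep a *record*, in which all points of $P$ start out *hidden*. A *test* compares the color of a point with the color of another point, or with a given color, and records whether they are equal. A test is skipped if the record already implies its outcome.

To *reveal* a point is to record its color. After a positive test, we reveal the points involved. We also reveal a point as soon as it has taken part in at least $m/8$ tests in the current phase. The color of the dummy query is known from the start of the query phase. The operations are handled as follows.

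- A distance evaluation between distinct points is one test.
- The reported answer is tested against the color of the query.
- A point inserted into an instance of radius $r$ is tested against each color whose window contains $r$.
- A call to $(A,r)$ with argument $y$ needs no test if $y\in A$ or $r\ge1$. Otherwise, we test the points of $A$ against $y$ in order, until the first match. If $|A|>m$, we reveal $y$ before doing so.

The record determines all the answers that the algorithm receives.

**Lemma 3.1.** *The expected number of points revealed in a phase is at most $40/m^\rho$ times the expected cost of that phase.*

*Proof.* Conditioned on the record, $\chi$ is uniform among the colorings consistent with it. A hidden point is subject to fewer than $m/4$ constraints, all of them inequalities. So even if all other colors are given, it has any particular color with probability at most $4/(3m)$. Every test that is performed involves a hidden point, and is therefore positive with probability at most $4/(3m)$.

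Suppose that the phase performs $N$ tests. In expectation, the positive tests reveal at most $3\,\mathbb EN/m$ points. The threshold $m/8$ reveals at most $16N/m$ points. We may thus charge $19/m$ revealed points to each test.

A distance evaluation or a reported answer is charged at most $19/m$, and an insertion at most $38/L\le38/m^\rho$. A call with $|A|\le m$ is charged at most $19|A|/m\le19(|A|/m)^\rho$.

It remains to consider a call with $|A|>m$. Here $y$ has a known color $i$. If a point $p$ is actually tested, then $p$ is hidden, and it has no recorded inequality with color $i$ or with a revealed point of that color. With probability at least $1-\frac m4\cdot\frac4{3m}=\frac23$, none of the hidden points recorded as different from $p$ has color $i$. Given this, $p$ has color $i$ with probability at least $1/m$. Each test therefore ends the scan with probability at least $2/(3m)$, and the expected number of tests is at most $3m/2$. Including $y$, the expected charge is at most $1+19\cdot\frac32<30(|A|/m)^\rho$. □

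**Theorem 3.2.** *Consider a black-box reduction for $C$-NN, for any $C\ge1$, with preprocessing cost $t_{\rm pre}$ and query cost $t_{\rm q}$. For every integer $m\ge2$,*
$$t_{\rm pre}+m\,t_{\rm q}\ge nm^\rho/80.$$
*Consequently, if $t_{\rm q}\le n/320$, then $t_{\rm pre}^{\,1-\rho}\,t_{\rm q}^{\,\rho}\ge n/320$.*

*Proof.* Choose $p^*$ uniformly from $P$. Compare the run on its real query with the run on the dummy of color $\chi(p^*)$. They can diverge in only two ways: by evaluating $D(q,p^*)$, or by calling an instance that contains $p^*$ and whose radius lies in the window of $\chi(p^*)$.

In both cases the dummy run tests $p^*$ against its own color, and it does the same if it reports $p^*$. Such a test is not skipped while $p^*$ is hidden, because $4/(3m)<1$. So the real query is answered correctly only if the dummy run reveals $p^*$.

Let $Z_0$ be the number of points revealed in the preprocessing. Let $Z_i$ be the number revealed in the query phase for the dummy of color $i$. For a fixed coloring and fixed coins, at most $Z_0+Z_1+\dots+Z_m$ choices of $p^*$ lead to success. By Lemma 3.1,
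$$\frac12\le\frac{\mathbb E[Z_0+Z_1+\dots+Z_m]}n\le\frac{40\,(t_{\rm pre}+m\,t_{\rm q})}{nm^\rho}.$$

For the second claim, take $m=\lfloor(n/(160\,t_{\rm q}))^{1/(1-\rho)}\rfloor\ge2$. Then $m\,t_{\rm q}\le nm^\rho/160$, and hence
$$t_{\rm pre}\ge\frac{nm^\rho}{160}\ge\frac n{320}\left(\frac n{160\,t_{\rm q}}\right)^{\rho/(1-\rho)}.$$
Raising this to the power $1-\rho$ completes the proof. □

The bound is tight for every fixed $C>1$. For $1\le m\le n$, split $P$ into $\lceil n/m\rceil$ groups of at most $m$ points, and apply Theorem 2.8 to each. This gives $t_{\rm pre}=O(nm^\rho)$ and $t_{\rm q}=O(nm^{\rho-1})$, so that $t_{\rm pre}^{1-\rho}t_{\rm q}^\rho=O(n)$.

The hard input has spread $\Delta$ with $\log\Delta=O(m^\rho)$. A spread this large is needed, since storing all the points at all the relevant radii costs only $O(n\log\Delta)$.

### 3.2 Total size of the instances

**Theorem 3.3.** *For every $c\ge1$ and $\gamma\in(0,1]$, there is an integer $H=\Theta(W)$ with the following property. Let $n=K^H$ for an integer $K\ge2$. Suppose that a black-box reduction solves $c(1+\gamma)$-NN using instances with approximation $c$, and performs at most $K/4$ operations per query. Then on some input, the instances left by its preprocessing have expected total size at least $Hn/4$.*

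*Proof.* Let $\lambda=1+2\gamma$ and $H=1+\lfloor\log_\lambda(c\lambda/(2\gamma))\rfloor$. Let $P=\{1,\dots,K\}^H$, where two strings that first differ in position $j$ are at distance $\lambda^{-j}$.

Choose $p^*\in P$ and $j\in\{1,\dots,H\}$ uniformly at random, and set $R=\lambda^{-j}$ and $r=R/(c\lambda)$. The real query $q$ has
$$D(q,p^*)=r,\qquad D(q,p)=\max\{\lambda r,\,D(p,p^*)\}\quad\text{for }p\ne p^*.$$
The triangle inequality holds because the choice of $H$ gives $(\lambda-1)r\le\lambda^{-H}$. Since $R>c(1+\gamma)r$, a correct answer must agree with $p^*$ in the first $j$ positions. The dummy query is at distance $\max\{R,D(p,p^*)\}$ from each $p\in P$. It depends only on $j$ and the first $j-1$ symbols of $p^*$.

For both queries, a call to $(A,r')$ behaves as follows. If $r'\ge\lambda r$, it returns the first point of $A$ within distance $\max\{r',R\}$, if there is one. This is legal because $R\le cr'$, and the answer is the same for the two queries. If $r'<\lambda r$, the call returns null, except that the real query receives $p^*$ when $p^*\in A$ and $r'\ge r$.

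The real run can therefore succeed only if one of two events occurs.

- The preprocessing leaves $p^*$ in an instance with radius in $[r,\lambda r)$. These intervals are disjoint for different $j$, so the probability is at most $N/(Hn)$, where $N$ is the expected total size.
- The dummy query phase inserts, reports, or evaluates the distance to a point that agrees with $p^*$ in the first $j$ positions. This phase is independent of the $j$th symbol of $p^*$, so the probability is at most $1/4$.

It follows that $N/(Hn)\ge1/4$. □

### 3.3 Number of operations

When $Q$ is constant, Theorem 2.8 loses a factor of $\log n$ in the number of operations. The next theorem shows that this loss is unavoidable, so some growth condition is needed in Corollary 2.9.

**Theorem 3.4.** *For every $C\ge1$, a black-box reduction for $C$-NN performs $\Omega(\log n)$ operations per query. This holds even with exact instances and unlimited preprocessing.*

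*Proof.* Let $P=\{0,1\}^h$ be the leaves of a complete binary tree. Give the $i$th node in preorder the weight $(2C)^{-i}$. The distance between distinct leaves is the weight of their lowest common ancestor. Choose $p^*$ uniformly, and for every $p$, including $p^*$, let $D(q,p)$ be the weight of the lowest common ancestor of $p$ and $p^*$. Then $p^*$ is the only correct answer. A call returns the first point of $A$ within distance $r$.

We claim that each answer is determined by the length of the common prefix of $p^*$ and one leaf known to the algorithm. This is clear for distance evaluations, and for operations not involving $q$. For a call with argument $q$ and radius $r$, let $v$ be the first node in preorder of weight at most $r$. (If there is none, the answer is null.) The set of points within distance $r$ of $q$ is as follows.

- If $v$ is $p^*$ or an ancestor of $p^*$, it is the set of leaves under $v$.
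- If the path to $p^*$ leaves the path to $v$ through a right child, it is the set of leaves under that child.
- If it leaves through a left child, the set is empty.

So any leaf under $v$ proves the claim.

Fix the coins, and let $\mu_i$ be the largest common prefix length obtained in the first $i$ operations. After these operations, the first $\min\{\mu_i+1,h\}$ bits of $p^*$ are determined. The next length is then either implied by these bits or equal to $\mu_{i+1}$. A run of $t$ operations is thus determined by a nondecreasing sequence of $t$ numbers from $\{0,\dots,h\}$, and there are at most $\binom{h+t}t$ possible outputs.

If we stop the algorithm after four times its expected number of operations, it still succeeds with probability at least $1/4$. For this $t$ we get $\binom{h+t}t\ge2^h/4$, which forces $t=\Omega(h)$. □

## 4 Minimum spanning tree

We use the procedure APPROXIMATECC of [11, Algorithm 1]. Given a set $V$ and a radius $R$, it makes $O(|V|)$ calls and updates to one instance. It returns a forest on $V$ whose edges have length at most $cR$, and in which any two points at distance at most $R$ are connected. The spanning tree algorithm of [11] runs it on all of $P$ for $\Theta(\gamma^{-1}\log n)$ radii. We run it only on the sparse sets of Section 2.

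Build the tree of Section 2, and take $g$, $R_{k,u}$ and $e_k$ as in Section 2.3. Let
$$V_k=M^g_{k-g}(P)\ \cup\ \{a_{k+1}(x):x\in M^g_{k-g}(P)\}.$$
Let $G$ be the graph formed by the edges of the tree and the forests for all pairs $(V_k,R_{k,u})$. By Lemma 2.2, it has $O(Wn)$ edges, and the forests take $O(Wn)$ calls and updates to compute.

**Lemma 4.1.** *Any two points $p,p'\in P$ at distance $\delta>0$ are joined in $G$ by a path whose edges have length at most $c(1+\gamma)\delta$.*

*Proof.* Choose $k$ with $r_{k-2}<\delta\le r_{k-1}$. Let $x=a_{k-g}(p)$ and $x'=a_{k-g}(p')$. The tree joins $p$ to $x$, and $p'$ to $x'$, by edges of length at most $e_k\le\gamma\delta/4$. We may assume that $x\ne x'$. We have $D(x,x')\le(1+\gamma/2)\delta\le r_k$.

Suppose that one of the two points, say $x$, lies outside $M^g_{k-g}(P)$. Then $\beta(x)\ge k+1$, and Lemma 2.1 gives $x=a_{k+1}(x')$. Since $x\neq x'$, we have $\beta(x')\le\ell(x')\le k$, so $x'\in M^g_{k-g}(P)$. In all cases, then, both points lie in $V_k$.

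The smallest radius $R_{k,u}\ge(1+\gamma/2)\delta$ is at most $(1+\gamma/4)(1+\gamma/2)\delta\le(1+\gamma)\delta$. Its forest connects $x$ to $x'$. □

**Theorem 4.2.** *In any metric space, one can compute in expected time $O(n\widehat Q(n)+Wn(Q(n)+U(n)))$ a spanning tree of $P$ with the following property. For every $t$, its $t$th shortest edge is at most $c(1+\gamma)$ times as long as the $t$th shortest edge of a minimum spanning tree.*

*Proof.* Output a minimum spanning tree of $G$. This takes $O(Wn\log n)$ additional time, which is within the bound. Suppose that the $t$th shortest edge of a minimum spanning tree of $P$ has length $\delta$. Then the pairs at distance at most $\delta$ leave at most $n-t$ connected components. By Lemma 4.1, so do the edges of $G$ of length at most $c(1+\gamma)\delta$. Kruskal's algorithm therefore selects at least $t$ of these edges. □
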